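\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[english]{babel}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\hH}{\mathcal{H}}
\newcommand{\nN}{\mathcal{N}}
\newcommand{\oO}{\mathcal{O}}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ra}{\rightarrow}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\lqq}{\leqslant}
\newcommand{\gqq}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exm}{Example}
\newtheorem{defn}{Definition}
\allowdisplaybreaks[4]

\begin{document}
\title[Exponential moments in the Borel-Cantelli Lemma for symmetric events]{Exponential moments in the Borel-Cantelli Lemma\\ for symmetric events on geometric blocks\\ with applications to the Law of the Iterated Logarithm}
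\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let the event $E_m$ depend symmetrically on the first $m$ terms of an i.i.d.\ sequence, and let $\oO$ count the blocks $(\al^{n-1},\al^n]$, $\al>1$, in which some $E_m$ occurs. We prove that either $\oO=\infty$ a.s.\ or $\EE[\al^{r\oO}]<\infty$ for all $r<1$, and that this can fail for $r=1$. No rate or moment hypothesis is needed. For every centered random walk with unit variance we then determine the logarithmic tail asymptotics of the number of blocks in which it exceeds $\sqrt{2\theta m\ln\ln m}$, $\theta>1$.
\end{abstract}
\maketitle

\section{\textbf{Introduction}}

\noindent An almost sure limit theorem asserts that only finitely many of certain error events $B_1,B_2,\dots$ occur. Estrada and H\"ogele \cite{EH22} proposed to quantify such a statement by the integrability of the overlap count $\oO=\sum_{n=1}^\infty\ind_{B_n}$, which they call the mean deviation frequency (MDF). For arbitrary events the estimates in \cite{EH22, EHS} rest on the bound
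\begin{equation}\label{e:union}
\PP(\oO\gqq k)\lqq\PP\Big(\bigcup_{n=k}^\infty B_n\Big)\lqq C_k:=\sum_{n=k}^\infty\PP(B_n),
\end{equation}
so that higher moments require a fast decay of the probabilities. For independent events no rate is needed. Either $C_1=\infty$ and $\oO=\infty$ a.s., or Freedman's universal bound \cite{Fr73}, \cite[Theorem 2]{EH22} yields
\begin{equation}\label{e:freedman}
\EE[e^{\la\oO}]\lqq\exp\big(C_1(e^\la-1)\big)<\infty\qquad\mbox{for all }\la>0.
\end{equation}
The error events of the classical limit theorems are dependent, since they all use the same data. A test case is the Law of the Iterated Logarithm (LIL). In \cite[Section 3.3.1]{EH22} it is asked in how many of the blocks $(\al^{n-1},\al^n]$ a Brownian path crosses the LIL boundary, and a polynomial tail bound is derived. Estimate \eqref{e:union} cannot give more, because it also bounds the index of the \textit{last} exceptional block, whose tail is at least polynomial. This leaves two questions:
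\begin{enumerate}
\item[i.)] How much of Freedman's dichotomy survives for the error events of limit theorems for i.i.d.\ data? What is the best tail bound for $\oO$ in terms of their probabilities?
\item[ii.)] What is the true tail of the exceedance frequency in the LIL, and how does it depend on the law of the summands?
\end{enumerate}

\noindent The related literature follows two lines. 1.) The number of exceptional indices and the last exceptional index have been studied for the strong law, the LIL and estimators in \cite{St67, Sl69, SS70, LL76, HF92}. In the LIL the number of exceptional \textit{indices} has no moments \cite{Sl69}, which is a reason to count blocks. The MDF approach has been extended to Brownian path properties \cite{HS} and martingales \cite{EHS}. 2.) Partial sums are weakly dependent on a logarithmic time scale. Their maximal correlation is bounded in \cite{DKS01}, and covariance estimates of this type underlie almost sure central limit theory \cite{BC01}. For Markov chains a spectral gap gives exponential estimates \cite{Le98}. In the Gaussian case hypercontractivity and decoupling \cite{Ne73, KLS82} give bounds like \eqref{e:freedman}. Closest to question ii.) are the large deviations in the almost sure central limit theorem \cite{MS97, He98}, for which moments of all orders are needed \cite{LS01}. These results concern levels of order $\sqrt m$. To our knowledge, neither the optimal exponent in i.) nor the tail in ii.) has been determined before.

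Our first main result (Theorem~\ref{thm:main}) answers question i.) for symmetric statistics. Let $B_n$ be the event that a symmetric statistic of $m$ i.i.d.\ observations errs for some $m\in(\al^{n-1},\al^n]$. If $\oO$ is not a.s.\ infinite, then $C_1<\infty$ and
\begin{equation}\label{e:intro1}
\PP(\oO\gqq k)\lqq\big(\al^{-k}\,C_k\big)^{1-o(1)},\qquad k\ra\infty.
\end{equation}
Thus, on the logarithmic scale, \eqref{e:union} always improves by the factor $\al^{-k}$. \textit{Every} a.s.\ limit theorem for such statistics holds with exponential MDF along geometric blocks, however slow the convergence is. The bound \eqref{e:intro1} is optimal for every nonincreasing rate (Proposition~\ref{prop:optimal}). Theorem~\ref{thm:main} also covers L\'evy processes and symmetric arrays with i.i.d.\ entries.

Our second main result (Theorem~\ref{thm:lil}) answers question ii.) under the Hartman-Wintner hypotheses $\EE[X_1]=0$, $\EE[X_1^2]=1$ alone. If $\oO$ counts the blocks in which the random walk exceeds $\sqrt{2\theta m\ln\ln m}$, $\theta>1$, then
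\begin{equation}\label{e:intro2}
\ln\PP(\oO\gqq k)\sim\ln\EE\big[\min\{\al^{N-k},\,k^{\kappa(N-k)}\}\big],\qquad \kappa:=\frac\theta2\cdot\frac{\al-1}{\al+1},
\end{equation}
where $N$ is the number of blocks on which the single summand $X_1$ lies above the boundary. It follows that the critical exponential moment of $\oO$ is determined by the critical power moment of $X_1^+$. For Brownian motion the tail is $k^{-(\kappa+o(1))k}$, and we characterize the random walks which share it.

\section{\textbf{The main results: the overlap count of symmetric events}}

\noindent Subsection~\ref{ss:general} treats question i.). Its tail bound is the input for the solution of question ii.) in Subsection~\ref{ss:lil}.

\subsection{Exponential moments for block-symmetric events}\label{ss:general}

\subsubsection{\textnormal{\textbf{The setting}}} We use an increasing family of $\sigma$-algebras $(\fF_t)_{t\gqq0}$, a decreasing family $(\gG_t)_{t\gqq0}$ and the operators $\Pi_t:=\EE[\,\cdot\,|\,\gG_t]$ in one of the following situations.
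\begin{enumerate}
\item[\textbf{(A)}] \textit{Samples.} The $X_i$, $i\in\NN$, are the coordinates on a countable power of a probability space with measure $\mu$. We set $\fF_t=\sigma(X_i:i\lqq t)$, and $\gG_t$ consists of the events which are invariant under permutations of the indices $i\lqq t$.
\item[\textbf{(B)}] \textit{Arrays.} The array $X_{ij}=X_{ji}$, $i,j\in\NN$, on its canonical space has independent entries for $i\lqq j$, with one law on the diagonal and one law off it. We set $\fF_t=\sigma(X_{ij}:i,j\lqq t)$ and define $\gG_t$ as in (A), permuting rows and columns simultaneously.
\item[\textbf{(C)}] \textit{L\'evy processes.} For a L\'evy process $Y$ in $\RR^d$ we set $\fF_t=\sigma(Y_u:u\lqq t)$ and $\gG_t=\sigma(Y_u:u\gqq t)$.
\end{enumerate}
All we need is the following property, which is Hoeffding's averaging device \cite{Ho63}.
\begin{enumerate}
\item[\textbf{(S)}] Let $0<s\lqq t$ and $M=\lfloor t/s\rfloor$, and let $g$ be bounded and $\fF_s$-measurable. Then there are independent $g_1,\dots,g_M$, each distributed as $\Pi_sg$, such that $\Pi_tg_i=\Pi_tg$ for all $i$.
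\end{enumerate}
In (A) and (B), $\Pi_t$ is the average over the permutations of $\{1,\dots,\lfloor t\rfloor\}$. Hence $\Pi_sg$ is $\fF_s$-measurable, and we evaluate it on $M$ disjoint groups of $\lfloor s\rfloor$ indices. In (C) we have $\Pi_sg=\varphi(Y_s)$ for some $\varphi$ and take $g_i=\varphi(Y_{is}-Y_{(i-1)s})$. The joint law of $g_i$ and $(Y_u)_{u\gqq t}$ does not depend on $i\lqq M$.

\begin{defn}
Let $\al>1$ and $0\lqq t_0<t_1<\dots$ with $t_n\gqq\al t_{n-1}$, $n\in\NN$. Random variables $(f_n)_{n\in\NN}$ with values in $[0,1]$ are \textbf{block-symmetric} if $f_n$ is $\fF_{t_n}\cap\gG_{t_{n-1}}$-measurable for all $n$. Events are block-symmetric if their indicators are. We write
\[
\oO:=\sum_{n=1}^\infty f_n,\qquad p_n:=\EE[f_n],\qquad C_k:=\sum_{n=k}^\infty p_n.
\]
\end{defn}
\noindent In (A) and (B) we call $(E_m)_{m\in\NN}$ \textit{symmetric} if $E_m\in\fF_m\cap\gG_m$. Then the events $B_n=\bigcup_{t_{n-1}<m\lqq t_n}E_m$ are block-symmetric. In (C) any events $B_n\in\sigma(Y_u:t_{n-1}\lqq u\lqq t_n)$ are block-symmetric.

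The next lemma is a one-sided variant of Rosenthal's inequality \cite{Ro70}. Up to a constant function, $\Pi_t$ contracts $L^q$ at a rate which approaches $s/t$ for large $q$.

\begin{lem}\label{lem:contraction}
Let $q\gqq2$ and $0<s\lqq t$, and let $g\gqq0$ be bounded and $\fF_s$-measurable. Then there is $h\gqq0$ with
\[
\Pi_tg\lqq2^q\,\EE[g]+h\qquad\mbox{and}\qquad\|h\|_q\lqq4\,(s/t)^{1-1/q}\,\|\Pi_sg\|_q.
\]
\end{lem}

\begin{proof}
Take $g_1,\dots,g_M$ from (S). Put $S=\sum_ig_i$, $c=2^{q-2}\EE[S]$, $R=(S-c)^+$ and $R'=(S-g_1-c)^+$. Then $R'\lqq R\lqq g_1+R'$, and $R'$ is independent of $g_1$. Therefore
\begin{align*}
\EE[R^q]+c\,\EE[R^{q-1}]&=\EE[SR^{q-1}]=M\,\EE[g_1R^{q-1}]\\
&\lqq2^{q-2}M\big(\EE[g_1^q]+\EE[g_1]\,\EE[(R')^{q-1}]\big)\lqq2^{q-2}M\,\EE[g_1^q]+c\,\EE[R^{q-1}].
\end{align*}
Cancelling the last term gives $\|R\|_q\lqq2M^{1/q}\|\Pi_sg\|_q$. Since $\Pi_tg=\Pi_tS/M\lqq(c+\Pi_tR)/M$ and $M\gqq t/(2s)$, we may take $h=\Pi_tR/M$.
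\end{proof}

\subsubsection{\textnormal{\textbf{The first main result: A universal bound without independence}}}

\begin{thm}[Borel-Cantelli dichotomy with exponential moments]\label{thm:main}
Let $(f_n)_{n\in\NN}$ be block-symmetric in one of the settings \textnormal{(A), (B), (C)}.
\begin{enumerate}
\item If $C_1=\infty$, then $\oO=\infty$ a.s.
\item If $C_1<\infty$, then for any $r\in(0,1)$ there is a constant $K$, depending only on $\al$ and $r$, such that
\begin{equation}\label{e:main}
\EE\big[\al^{r\oO}\big]\lqq e^{KC_1}\qquad\mbox{and}\qquad\PP(\oO\gqq k)\lqq Ke^{KC_1}\big(\al^{-k}C_k\big)^r,\quad k\in\NN.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
Item (1) follows by the usual second moment argument. For $m<n$, property (S) with $M=\lfloor t_{n-1}/t_m\rfloor\gqq\al^{n-1-m}/2$ gives
\[
\mathrm{Cov}(f_m,f_n)=\EE\big[f_n(\Pi_{t_{n-1}}f_m-p_m)\big]\lqq\sqrt{p_np_m/M}\lqq\al^{-(n-1-m)/2}(p_m+p_n).
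\]
Hence the variance of each partial sum of $\oO$ is at most a fixed multiple of its mean, and Chebyshev's inequality yields $\oO=\infty$ a.s.

For item (2) put $z=\al^r$. Fix $q\gqq2$ with $1-1/q>r$ and let $\rho=\al^{-(1-1/q)}$. Since $z\rho<1$, there is $L\in\NN$ with
\begin{equation}\label{e:L}
4z^L\rho^{L-1}/(1-\rho)\lqq1/2.
\end{equation}
Let $Z_n=z^{f_1+\dots+f_n}$, with $Z_n=1$ for $n\lqq0$, and $D_n=Z_n-Z_{n-1}$. Then $D_n$ is bounded and $\fF_{t_n}$-measurable, and $0\lqq D_n\lqq(z-1)f_nZ_{n-1}\lqq z^Lf_nZ_{n-L}$. We set
\[
e_n:=\EE[Z_{n-1}],\qquad x_n:=\frac{\|\Pi_{t_n}D_n\|_q}{e_n},\qquad y_n:=\frac{\EE[D_n]}{e_n},\qquad v_n:=4z^L\sum_{m=1}^{n-L}\rho^{n-1-m}x_m.
\]
We write $Z_{n-L}=1+\sum_{m=1}^{n-L}D_m$ and apply Lemma~\ref{lem:contraction} to each $D_m$ with $s=t_m$ and $t=t_{n-1}$. As $f_n$ is $\gG_{t_{n-1}}$-measurable and $(e_n)$ is nondecreasing, we obtain with $A:=2^qz^L$ that
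\[
\Pi_{t_{n-1}}D_n\lqq z^Lf_n\,\Pi_{t_{n-1}}Z_{n-L}\lqq e_n\,f_n\,(A+H_n),\qquad\mbox{where }H_n\gqq0,\ \|H_n\|_q\lqq v_n.
\]
Now $\|\Pi_{t_n}D_n\|_q\lqq\|\Pi_{t_{n-1}}D_n\|_q$ and $0\lqq f_n\lqq1$. Taking $L^q$ norms, and then expectations together with H\"older's inequality, we get
\begin{equation}\label{e:recursion}
x_n\lqq A\,p_n^{1/q}+v_n\qquad\mbox{and}\qquad y_n\lqq A\,p_n+p_n^{1-1/q}\,v_n.
\end{equation}
By \eqref{e:L} and Young's convolution inequality, $\|v\|_{\ell^q}\lqq\frac12\|x\|_{\ell^q}$ on every finite initial segment of $\NN$. The first inequality in \eqref{e:recursion} then gives $\|x\|_{\ell^q}\lqq2AC_1^{1/q}$ and $\|v\|_{\ell^q}\lqq AC_1^{1/q}$ on these segments, and hence on $\NN$. The second one and H\"older's inequality for sequences imply
\begin{equation}\label{e:sumy}
\sum_{n=k}^\infty y_n\lqq AC_k+AC_1^{1/q}C_k^{1-1/q}\lqq2A\,C_1^{1-r}C_k^r,\qquad k\in\NN.
\end{equation}
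Since $e_1=1$ and $e_{n+1}=e_n(1+y_n)$, the case $k=1$ and monotone convergence yield $\EE[z^\oO]\lqq e^{2AC_1}$. On $\{\oO\gqq k\}$ we have $z^\oO-Z_{k-1}\gqq z^k-z^{k-1}$. Consequently, by \eqref{e:sumy},
\[
(1-1/z)\,z^k\,\PP(\oO\gqq k)\lqq\sum_{n=k}^\infty e_ny_n\lqq2A\,e^{2AC_1}C_1^{1-r}C_k^r.
\]
The bound $C_1^{1-r}\lqq e^{C_1}$ completes the proof.
\end{proof}

\noindent With $q=2$, that is, at the level of correlations, this proof stops at $r<1/2$. Large values of $q$ give the full range $r<1$, which is best possible.

\subsubsection{\textnormal{\textbf{Optimality}}} A probability measure either has sets of arbitrarily small positive measure or consists of finitely many atoms. Items (2) and (3) below therefore settle the universal range of exponential moments for every $\mu$.

\begin{prop}\label{prop:optimal}
Consider setting \textnormal{(A)} with $t_n=\al^n$.
\begin{enumerate}
\item Let $\mu$ be uniform on $[0,1]$ and let $\pi_1\gqq\pi_2\gqq\dots\gqq0$ have sum at most $1$. Then there are block-symmetric events with $\PP(B_n)\lqq\pi_n$ and
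$\PP(\oO\gqq k)\gqq\frac{\al-1}4\,\al^{-k}\sum_{n\gqq k}\pi_n$ for all $n,k\in\NN$.
\item If $\mu$ has sets of arbitrarily small positive measure, there are block-symmetric events with $C_1<\infty$ and $\EE[\al^\oO]=\infty$.
\item If $\mu$ consists of finitely many atoms, there is $K=K(\al,\mu)$ such that every block-symmetric sequence satisfies $\EE[e^{\la\oO}]\lqq\exp(C_1(e^{K\la}-1)/K)$ for all $\la>0$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $B_n=\{\min_{i\lqq\al^n}X_i\lqq\pi_n\al^{-n}\}$. If $X_i\lqq\pi_n\al^{-n}$ for some $n\gqq k$ and $i\lqq\al^{n-k+1}$, then $B_{n-k+1},\dots,B_n$ all occur. For fixed $i$ the largest admissible threshold $\pi_n\al^{-n}$ is at least $1-1/\al$ times the sum of the admissible thresholds. By independence $\PP(\oO\gqq k)\gqq1-e^{-x}$, where
\[
x=\Big(1-\frac1\al\Big)\sum_{n\gqq k}\lfloor\al^{n-k+1}\rfloor\,\pi_n\al^{-n}\gqq\frac{\al-1}2\,\al^{-k}\sum_{n\gqq k}\pi_n.
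\]
The right-hand side is at most $1$, and $1-e^{-y}\gqq y/2$ on $[0,1]$.

(2) Choose sets $A_j$ and integers $k_j\gqq4^j$ with $2^{-j}/\al<\al^{k_j}\mu(A_j)\lqq2^{-j}$, $j\in\NN$. Let $B_n$ be the event that $X_i\in A_j$ for some $i\lqq\al^n$ and some $j$ with $k_j\gqq n$. Then $C_1\lqq\sum_j\mu(A_j)\sum_{n\lqq k_j}\al^n<\infty$. The first visit to $A_j$ takes place at a given $i\lqq\al^{k_j}$ with probability at least $\mu(A_j)/2$, and in this case $\al^\oO\gqq\al^{k_j}/i$. Summing over $i$ gives $\EE[\al^\oO]\gqq2^{-j-1}\al^{-1}k_j\ln\al$, which is unbounded in $j$.

(3) By hypercontractivity on finite product spaces \cite[Chapter 10]{OD14} there is $\rho=\rho(\mu)>0$ such that $\|\sum_d\rho^dh_d\|_4\lqq\|h\|_2$ for each function $h$ of finitely many coordinates, where $h_d$ is its Hoeffding component of degree $d$. Symmetrizing a symmetric function of $a$ coordinates over $a'\gqq a$ coordinates multiplies the squared norm of this component by $\binom ad/\binom{a'}d\lqq(a/a')^d$. Hence $\|\Pi_tg\|_4\lqq\|\Pi_sg\|_2$ for $\fF_s$-measurable $g$ whenever $\lfloor t/s\rfloor\gqq\rho^{-2}$. Fix $L$ with $\lfloor\al^{L-1}\rfloor\gqq\rho^{-2}$ and put $W_n=\exp(L\la(f_n+f_{n-L}+\dots))$. Then
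\[
\|\Pi_{t_n}W_n\|_2\lqq\|e^{L\la f_n}\,\Pi_{t_{n-1}}W_{n-L}\|_2\lqq\|e^{L\la f_n}\|_4\,\|\Pi_{t_{n-L}}W_{n-L}\|_2,
\]
where the last factor is $1$ for $n\lqq L$. Iteration and H\"older's inequality over the $L$ residue classes give $\EE[e^{\la\oO}]\lqq\prod_n(1+p_n(e^{4L\la}-1))^{1/(4L)}$. This proves the claim with $K=4L$.
\end{proof}

\subsection{The exceedance frequency in the Law of the Iterated Logarithm}\label{ss:lil}

\subsubsection{\textnormal{\textbf{The second main result: The tail for all laws with finite variance}}} Let $X,X_1,X_2,\dots$ be i.i.d.\ real random variables and $S_m=X_1+\dots+X_m$. For $\al,\theta>1$ we put
\[
\ell(t):=\ln\ln(t\vee e^e),\qquad b(t):=\sqrt{2\theta\,t\,\ell(t)},\qquad I_n:=(\al^{n-1},\al^n],
\]
and define
\[
\oO_{\al,\theta}:=\#\{n\in\NN~|~S_m>b(m)\mbox{ for some integer }m\in I_n\},\qquad N:=\#\{n\in\NN~|~X>b(\al^n)\}.
\]

\begin{thm}[Exceedance frequency in the Hartman-Wintner LIL]\label{thm:lil}
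Assume $\EE[X]=0$, $\EE[X^2]=1$ and $\al,\theta>1$, and let $\kappa=\frac\theta2\cdot\frac{\al-1}{\al+1}$. Then
\[
\lim_{k\ra\infty}\frac{\ln\PP(\oO_{\al,\theta}\gqq k)}{\ln\Phi_k}=1,\qquad\mbox{where}\qquad\Phi_k:=\EE\big[\min\{\al^{N-k},\,k^{\kappa(N-k)}\}\big].
\]
\end{thm}

\noindent The formula reflects two mechanisms. A summand with $N\gqq k$ produces about $k$ exceedances if it is among the first $\al^{N-k}$ summands. If $N<k$, each missing block has to be supplied by a Gaussian fluctuation at the price $k^{-\kappa}$.

In the proof $k$ is large, and in particular $k^\kappa\gqq\al$. The letter $K$ denotes constants which may change from line to line, but do not depend on $k$ or on running indices. Since $\al^N\lqq1+X^2$, we have
\begin{equation}\label{e:Phi}
k^{-\kappa k}\lqq\Phi_k\lqq2\al^{-k},
\end{equation}
so factors $e^{o(k)}$ are negligible. We put $n_0:=\lceil k/\ln^2k\rceil$, for which $k^{n_0}=e^{o(k)}$ and $\ln n_0\sim\ln k$. We also use that $\ell(t)/\sqrt t$ is decreasing.

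\subsubsection{\textnormal{\textbf{Large, intermediate and small summands}}} Fix $r\in(1/\theta,1)$, and then $\delta\in(0,1/3)$ so small that
\[
\gamma:=2(1-3\delta)-(1+\delta)e^{\delta\sqrt{2\theta}}>r.
\]
Choose $c_*>0$ with $\PP(X\lqq c_*)\gqq1/(1+\delta)$. We truncate at the nondecreasing level $c(t):=c_*\vee\delta\sqrt{t/\ell(t)}$, in the spirit of \cite{HW41, dA83}, and write $b_n,c_n,\ell_n$ for the values of $b,c,\ell$ at $\al^n$. Let
\[
S_m':=\sum_{i\lqq m}X_i\ind\{X_i\lqq c(i)\},\qquad U_n:=\sum_{i\lqq\al^n}X_i\ind\{c(i)<X_i\lqq c_n\},\qquad V_n:=\sum_{i\lqq\al^n}X_i\ind\{X_i>c_n\}.
\]
Then $S_m\lqq S_m'+U_n+V_n$ for $m\in I_n$, and
\begin{equation}\label{e:mean}
\EE[U_n+V_n]\lqq\sum_{i\lqq\al^n}\frac{\EE[X^2;X>c(i)]}{c(i)}=o(b_n),\qquad n\ra\infty.
\end{equation}
Choose $M\in\NN$ such that $\beta:=\al^{1/M}$ satisfies $(1-2\delta)/\beta\gqq1-3\delta$, and call the powers of $\beta$ \textit{grid points}. Let $\oO_V$, $\oO_U$ and $\oO_S$ count the indices $n>n_0$ for which, respectively,
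\[
V_n>\delta b_{n-1},\qquad U_n>\delta b_{n-1},\qquad\max_{m\lqq s}S_m'>(1-3\delta)\,b(s)\ \mbox{ for some grid point }s\in I_n.
\]
If $m\in I_n$ and $s$ is the smallest grid point with $s\gqq m$, then $s\in I_n$ and $b(m)\gqq b(s)/\beta$. Hence
\begin{equation}\label{e:split}
\oO_{\al,\theta}\lqq n_0+\oO_V+\oO_U+\oO_S.
\end{equation}

\begin{lem}[Large summands]\label{lem:large}
For large $k$ and $0\lqq j\lqq k$ we have $\PP(\oO_V\gqq j)\lqq K\big(k^{\kappa(k-j+n_0)}\,\Phi_k\big)^r$.
\end{lem}

\begin{proof}
Let $n>n_0$ and $Y=X\ind\{c_n<X\lqq b_n\}$. By \eqref{e:mean} we have $\lfloor\al^n\rfloor\EE[Y]\lqq\delta b_{n-1}/2$. Markov's inequality for the fourth moment of a centered sum of copies of $Y$, together with $\EE[Y^2]\lqq1$, gives
\begin{align*}
\PP(V_n>\delta b_{n-1})&\lqq\al^n\PP(X>b_n)+K\,\frac{\al^n\EE[Y^4]+(\al^n\EE[Y^2])^2}{b_n^4}\lqq K\,\EE[\psi_n;X>c_n],\\
\psi_n&:=\al^n\ind\{n\lqq N\}+\Big(\frac{\al^nX^4}{b_n^4}+\frac{X^2}{\ell_n^2}\Big)\ind\{n>N\}.
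\end{align*}
Suppose that $X>c_n$ and $n>N$. Then $\delta^2\al^n/\ell_n<X^2\lqq b_{N+1}^2\lqq2\theta\al^{N+1}\ell_n$, and therefore
\begin{equation}\label{e:nN}
\al^{n-N}\lqq K\ell_n^2,\qquad\frac{\al^nX^4}{b_n^4}\lqq K\al^N\al^{-(n-N)},\qquad\frac{X^2}{\ell_n^2}\lqq\frac{K\al^N}{\ell_n}\lqq K\al^N\al^{-(n-N)/2}.
\end{equation}
Thus $\sum_{n\gqq j}\psi_n\ind\{X>c_n\}\lqq K\al^N\ind\{X>c_j\}$. For $1\lqq j\lqq k$ and large $k$, the first bound in \eqref{e:nN} shows that $X>c_j$ implies $N\gqq j-n_0$.

The events counted by $\oO_V$ are block-symmetric. We have shown that their tail sums satisfy $C_j\lqq K\,\EE[\al^N;N\gqq j-n_0]$, and in particular $C_1\lqq K$. Theorem~\ref{thm:main} yields
\[
\PP(\oO_V\gqq j)\lqq K\,\big(\EE[\al^{N-j};N\gqq j-n_0]\big)^r,
\]
which also holds for $j=0$. Finally, on $\{N\gqq j-n_0\}$ we have both $\al^{N-j}\lqq k^{\kappa(N-j+n_0)}$ and $\al^{N-j}\lqq k^{\kappa(k-j)}\al^{N-k}$. So the last expectation is at most $k^{\kappa(k-j+n_0)}\Phi_k$.
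\end{proof}

\begin{lem}[Intermediate summands]\label{lem:medium}
Let $A\gqq1$. For large $k$ and all $l\in\NN$ we have $\PP(\oO_U\gqq l)\lqq k^{-Al}$.
\end{lem}

\begin{proof}
Let $\nN$ be a set of $l$ indices $n>n_0$, and let $\la>0$. We write $\la\sum_{n\in\nN}U_n/c_n=\sum_i\varphi_i$, where $\varphi_i\gqq0$ collects the terms containing $X_i$. Since $c_{n+1}\gqq\al^{1/4}c_n$ for $n>n_0$, we have $\varphi_i\lqq\la':=\la/(1-\al^{-1/4})$. Hence $\EE[e^{\varphi_i}]\lqq\exp(e^{\la'}\EE[\varphi_i])$, and by independence
\[
\PP(U_n>\delta b_{n-1}\mbox{ for all }n\in\nN)\lqq\prod_{n\in\nN}\exp\Big(-\frac\la{c_n}\big(\delta b_{n-1}-e^{\la'}\EE[U_n]\big)\Big).
\]
Here $\delta b_{n-1}/c_n\sim\sqrt{2\theta/\al}\,\ln n$, while $\EE[U_n]/c_n=o(\ln n)$ by \eqref{e:mean}. For a sufficiently large fixed $\la$ and large $k$, each factor is at most $n^{-A-2}$. Summing over $\nN$ gives the bound $n_0^{-(A+1)l}\lqq k^{-Al}$.
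\end{proof}

\noindent Both $\oO_U$ and $\oO_V$ are measurable with respect to $\hH:=\sigma(X_i\ind\{X_i>c(i)\}:i\in\NN)$.

\begin{lem}[Small summands]\label{lem:small}
For large $k$ and all integers $l$ we have $\PP(\oO_S\gqq l~|~\hH)\lqq e^{Kn_0}\,k^{-r\kappa l}$ a.s.
\end{lem}

\begin{proof}
We may assume $l\gqq1$. Given $\hH$, the increments $\xi_i\lqq c(i)$ of $S'$ are independent. Each is either $0$ or distributed as $X$ given $X\lqq c(i)$. So it has nonpositive mean and second moment at most $1+\delta$. With $\sigma^2:=(1+\delta)e^{\delta\sqrt{2\theta}}$, Taylor's formula gives
\begin{equation}\label{e:mgf}
\EE[e^{a\xi_i}~|~\hH]\lqq e^{\sigma^2a^2/2}\qquad\mbox{for }0\lqq a\,c(i)\lqq\delta\sqrt{2\theta}.
\end{equation}

\textit{Step 1: Fixed grid points.} Let $s_j\in I_{n_j}$ be grid points with $n_0<n_1<\dots<n_l$, and let $s_0=0$. For $1\lqq j\lqq l$ put
\[
u_j:=\sqrt{2\theta\ell(s_j)},\qquad a_j:=\frac{u_j}{\sqrt{s_j}+\sqrt{s_{j-1}}},\qquad w_j:=\frac{\sqrt{s_j}-\sqrt{s_{j-1}}}{\sqrt{s_j}+\sqrt{s_{j-1}}},\qquad Q:=\sum_{j=1}^lu_j^2w_j,
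\]
and $a_{l+1}:=0$. The $a_j$ are nonincreasing, since for $j<l$
\[
a_{j+1}\lqq\frac{u_{j+1}}{2(s_js_{j+1})^{1/4}}\lqq\frac{u_j}{2\sqrt{s_j}}\lqq a_j.
\]
Let $\tau_j$ be the minimum of $\lfloor s_j\rfloor$ and the first $m$ with $S_m'>(1-3\delta)b(s_j)$. Consider
\[
T:=\sum_{j=1}^l(a_j-a_{j+1})S'_{\tau_j}=\sum_{i\lqq s_l}\eta_i\xi_i,\qquad\eta_i:=\sum_{j=1}^l(a_j-a_{j+1})\ind\{i\lqq\tau_j\}.
\]
The weights $\eta_i$ are predictable. For $i\in(s_{j-1},s_j]$ they satisfy $0\lqq\eta_i\lqq a_j$ and $\eta_ic(i)\lqq u_jc(s_j)/\sqrt{s_j}=\delta\sqrt{2\theta}$. Comparison with the integral of a nonincreasing step function gives $\sum_i\eta_i^2\lqq\sum_ja_j^2(s_j-s_{j-1})=Q$. By \eqref{e:mgf} and the exponential supermartingale, $\EE[e^T\,|\,\hH]\lqq e^{\sigma^2Q/2}$.

On the event $F$ that $\max_{m\lqq s_j}S_m'>(1-3\delta)b(s_j)$ for all $j$, summation by parts and the monotonicity of $\ell$ yield
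\[
\frac T{1-3\delta}\gqq\sum_{j=1}^la_j\big(b(s_j)-b(s_{j-1})\big)\gqq\sum_{j=1}^la_ju_j\big(\sqrt{s_j}-\sqrt{s_{j-1}}\big)=Q.
\]
By Markov's inequality,
\begin{equation}\label{e:fixed}
\PP(F~|~\hH)\lqq e^{-\gamma Q/2}=\prod_{j=1}^l(\ln s_j)^{-\gamma\theta w_j}.
\end{equation}

\textit{Step 2: The cheapest configuration.} Write $\log_\al s_j=n_j-1+x_j$ with $x_j\in(0,1]$. For $j\gqq2$ we have $\log_\al(s_j/s_{j-1})\gqq1+x_j-x_{j-1}\in(0,2)$. The concavity of $\tanh$ on $[0,\infty)$ gives
\[
w_j=\tanh\Big(\frac14\ln\frac{s_j}{s_{j-1}}\Big)\gqq\frac{1+x_j-x_{j-1}}2\,\tanh\Big(\frac{\ln\al}2\Big)=\frac\kappa\theta\,(1+x_j-x_{j-1}).
\]
Since $w_1=1\gqq2\kappa/\theta$, telescoping shows that $\theta\sum_jw_j\gqq\kappa l$.

\textit{Step 3: Summation.} As $\gamma\theta>1$, there is $G\in\NN$ with $\vartheta:=\gamma\theta\tanh(\frac G4\ln\al)>1$. Call $j$ \textit{leading} if $j=1$ or $n_j-n_{j-1}>G$. In this case $\gamma\theta w_j\gqq\vartheta$. By Step 2 and $\ln s_j\gqq(n_j-1)\ln\al\gqq n_0\ln\al\gqq 1$, the right-hand side of \eqref{e:fixed} is at most
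\[
(n_0\ln\al)^{-\gamma\kappa l}\prod_{j\text{ leading}}\Big(\frac{n_0}{n_j-1}\Big)^\vartheta.
\]
The grid points are determined by the set $\{n_j:j\mbox{ leading}\}$ and two symbols for each $j$. One symbol marks $j$ as leading or gives the gap $n_j-n_{j-1}\lqq G$. The other selects one of the $M$ grid points of $I_{n_j}$. Therefore
\[
\PP(\oO_S\gqq l~|~\hH)\lqq\Big(\frac{M(G+1)}{(n_0\ln\al)^{\gamma\kappa}}\Big)^l\prod_{n>n_0}\Big(1+\Big(\frac{n_0}{n-1}\Big)^\vartheta\Big)\lqq k^{-r\kappa l}\,e^{Kn_0}
\]
for large $k$, because $\gamma>r$, $\ln n_0\sim\ln k$ and $\vartheta>1$.
\end{proof}

\subsubsection{\textnormal{\textbf{Conclusion of the proof}}} For the lower bound we use two classical facts for $\EE[X]=0$ and $\EE[X^2]=1$. By the LIL \cite{HW41}, $\inf_mS_m/b(m)>-\infty$ a.s. Moreover, see \cite{dA83},
\begin{equation}\label{e:moderate}
\PP(S_m>x\sqrt m)\gqq\exp\big(-(1+o(1))\,x^2/2\big)\qquad\mbox{as }x\ra\infty\mbox{ and }x/\sqrt m\ra0.
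\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lil}]
\textit{Upper bound.} Fix $A\gqq1$ and let $l_0=\lceil|\ln\Phi_k|/(A\ln k)\rceil$. Lemma~\ref{lem:medium} gives $\PP(\oO_U\gqq l_0)\lqq\Phi_k$. If $\oO_{\al,\theta}\gqq k$, $\oO_U<l_0$ and $\min\{\oO_V,k\}=j$, then $\oO_S\gqq k-j-n_0-l_0$ by \eqref{e:split}. We condition on $\hH$ and apply Lemmas~\ref{lem:large} and~\ref{lem:small}:
\begin{align*}
\PP(\oO_{\al,\theta}\gqq k)&\lqq\Phi_k+Ke^{Kn_0}\sum_{j=0}^k\big(k^{\kappa(k-j+n_0)}\Phi_k\big)^r\,k^{-r\kappa(k-j-n_0-l_0)}\lqq\Phi_k+e^{o(k)}\,\Phi_k^{\,r-\kappa/A}.
\end{align*}
As $A$ is arbitrarily large and $r$ arbitrarily close to $1$, \eqref{e:Phi} yields $\PP(\oO_{\al,\theta}\gqq k)\lqq\Phi_k^{1-o(1)}$.

\textit{Lower bound.} Choose $K_0\gqq1$ with $\PP(S_m\gqq-K_0b(m)\mbox{ for all }m)\gqq3/4$. Choose $d\in\NN$ such that $\al^{d/2}\gqq K_0+1$ and each $I_n$, $n>d$, contains an integer. Let $N_i$ be defined as $N$, with $X_i$ in place of $X$. Since $b(\al^dm)\gqq(K_0+1)b(m)$, we have
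\begin{equation}\label{e:jump}
i\lqq m\lqq\al^{N_i-d}\quad\mbox{and}\quad S_m-X_i\gqq-K_0b(m)\qquad\Longrightarrow\qquad S_m>b(m).
\end{equation}

\textit{(a) One summand produces all exceedances.} Let $A_i=\{i\lqq\al^{N_i-k-2d}\}$ and $A_i'=\{S_m-X_i\gqq-K_0b(m)\mbox{ for all }m\gqq i\}$. These two events are independent, and $\PP(A_i')\gqq3/4$. On $A_i\cap A_i'$, \eqref{e:jump} gives an exceedance in each of the $k$ blocks $I_n$ with $N_i-k-d<n\lqq N_i-d$. The $A_i$ are independent, and $\Sigma:=\sum_i\PP(A_i)=\EE[\lfloor\al^{N-k-2d}\rfloor]$ tends to $0$ as $k\ra\infty$. Bonferroni's inequality yields
\begin{equation}\label{e:lowera}
\PP(\oO_{\al,\theta}\gqq k)\gqq\tfrac34\Sigma-\tfrac12\Sigma^2\gqq\tfrac14\al^{-2d}\,\EE[\al^{N-k};N\gqq k+2d].
\end{equation}

\textit{(b) The first summand is followed by Gaussian fluctuations.} Let $0\lqq j<k+2d$ and $J=\lceil(k-j+2d)/2\rceil$. For $0\lqq v\lqq J$ put $m_v=\lfloor\al^{(j\vee n_0)+2v}\rfloor$. Consider the independent events
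\begin{align*}
F_0&:=\{N_1=j,\ X_1\gqq-b(m_0),\ S_m-X_1\gqq-K_0b(m)\mbox{ for all }1\lqq m\lqq m_0+1\},\\
F_v&:=\{S_{m_v}-S_{m_{v-1}+1}>y_v,\ X_{m_v+1}\gqq0\},\qquad1\lqq v\lqq J,
\end{align*}
where $y_1=b(m_1+1)+(K_0+1)b(m_0+1)$ and $y_v=b(m_v+1)-b(m_{v-1}+1)$ for $v\gqq2$. On $F_0$, \eqref{e:jump} gives exceedances in the blocks $I_n$ with $d<n\lqq j-d$. If all the $F_v$ occur, then $S_{m_v+1}\gqq S_{m_v}>b(m_v+1)$ for $1\lqq v\lqq J$. The times $m_v$ and $m_v+1$ lie in adjacent blocks, so this adds $2J$ further blocks, and $\oO_{\al,\theta}\gqq j-2d+2J\gqq k$.

The condition $X_1\gqq-b(m_0)$ only matters for $j=0$, and $\PP(N=0)>0$. Hence $\PP(F_0)\gqq\frac12\PP(N=j)$ for large $k$. Uniformly in $j$ and $v$ we have $\ell(m_v)\sim\ln k$, and for $v\gqq2$
\[
\frac{y_v^2}{2(m_v-m_{v-1}-1)}\sim\theta\,\frac{(\al-1)^2}{\al^2-1}\,\ln k=2\kappa\ln k.
\]
For $v=1$ the same quotient is of order $\ln k$. Let $\e\in(0,1)$. By \eqref{e:moderate} and $\PP(X\gqq0)>0$, for large $k$ we have $\PP(F_1)\gqq k^{-K}$ and $\PP(F_v)\gqq k^{-2\kappa(1+\e)}$, $v\gqq2$. Since $2(J-1)\lqq k-j+2d$, this gives
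\begin{equation}\label{e:lowerb}
\PP(\oO_{\al,\theta}\gqq k)\gqq k^{-K}\big(\PP(N=j)\,k^{\kappa(j-k)}\big)^{1+\e},\qquad0\lqq j<k+2d.
\end{equation}

Finally,
\[
\Phi_k\lqq\sum_{j=0}^{k+2d-1}\PP(N=j)\,k^{\kappa(j-k)}+\EE[\al^{N-k};N\gqq k+2d].
\]
One of these terms is at least $\Phi_k/(k+2d+1)$. By \eqref{e:lowera} and \eqref{e:lowerb} we get $\PP(\oO_{\al,\theta}\gqq k)\gqq k^{-K}\Phi_k^{1+\e}$, and \eqref{e:Phi} finishes the proof.
\end{proof}

\section{\textbf{Applications to mean deviation frequencies (MDF)}}

\subsection{Almost sure convergence of symmetric statistics}

Theorem~\ref{thm:main} turns a qualitative limit theorem into a quantitative one, without any reference to how the former was proved.

\begin{cor}[A.s.\ convergence implies exponential MDF along geometric blocks]\label{cor:as}
In setting \textnormal{(A)} or \textnormal{(B)} let $(E_m)_{m\in\NN}$ be symmetric events with $\PP(E_m\mbox{ infinitely often})<1$. For $\al>1$ let $\oO_\al$ be the number of blocks $(\al^{n-1},\al^n]$ in which some $E_m$ occurs. Then for all $r\in(0,1)$
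\[
\EE\big[\al^{r\oO_\al}\big]<\infty\qquad\mbox{and}\qquad\EE\Big[\exp\Big(r\sum_{m=1}^\infty\frac{\ind_{E_m}}m\Big)\Big]<\infty.
\]
\end{cor}

\begin{proof}
We have $\PP(\oO_\al<\infty)>0$. So item (1) of Theorem~\ref{thm:main} forces $C_1<\infty$, and item (2) applies. The second claim follows from $\sum_m\ind_{E_m}/m\lqq1+\oO_2\ln2$.
\end{proof}

\begin{exm}
Take $E_m=\{|T_m-\tau|>\e\}$ for any symmetric statistics $T_m$ which converge a.s.\ to a constant $\tau$. This covers Kolmogorov's strong law under $\EE[|X|]<\infty$ alone and the uniform law of large numbers over any countable Glivenko-Cantelli class. It also covers every strongly consistent estimator which ignores the order of an i.i.d.\ sample, such as the moment estimators of \cite{EH22}. In setting (B) one may take graph parameters of the growing random graph $G(m,p)$, or eigenvalues of the leading minors of a real Wigner array. In all cases $\e$ may be replaced by any deterministic tolerances $\e_m$ which are a.s.\ eventually respected.
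\end{exm}

\subsection{MDF in the Law of the Iterated Logarithm}

\subsubsection{\textnormal{\textbf{Random walks}}} By \eqref{e:moderate}, the block $I_k$ contains an exceedance with probability at least $k^{-\theta-o(1)}$. The index of the last exceptional block thus has no moment of order larger than $\theta$. The number of exceptional blocks behaves very differently.

\begin{cor}\label{cor:walk}
Under the hypotheses of Theorem~\ref{thm:lil} we have:
\begin{enumerate}
\item $\sup\{r~|~\EE[\al^{r\oO_{\al,\theta}}]<\infty\}=\frac12\sup\{p>0~|~\EE[(X^+)^p]<\infty\}$, whatever the values of $\al$ and $\theta$.
\item $\ln\PP(\oO_{\al,\theta}\gqq k)\sim-\kappa\,k\ln k$ holds if and only if
\begin{equation}\label{e:threshold}
\liminf_{x\ra\infty}\frac{-\ln\PP(X>x)}{\ln x\cdot\ln\ln x}\gqq\frac{\theta(\al-1)}{(\al+1)\ln\al}.
\end{equation}
\end{enumerate}
\end{cor}

\begin{proof}
By the definition of $\Phi_k$,
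\begin{equation}\label{e:sandwich}
\PP(N\gqq k)\lqq\Phi_k\lqq z^{-k}\,\EE[z^N]\qquad\mbox{for all }z\in[\al,k^\kappa].
\end{equation}
We take $z=\al^r$ with $r\gqq1$ and recall that $\EE[\al^N]\lqq2$. Theorem~\ref{thm:lil} then shows that $\oO_{\al,\theta}$ and $N$ have the same critical exponential moment. Item (1) follows, because $\{N\gqq j\}=\{X>b(\al^j)\}$ and $\ln b(\al^j)\sim\frac j2\ln\al$.

For the same reason \eqref{e:threshold} is equivalent to $\PP(N\gqq j)\lqq j^{-(\kappa-o(1))j}$. This is necessary in item (2) by the left inequality in \eqref{e:sandwich}. If it holds, then for every $\kappa'\in(0,\kappa)$ we have $\EE[k^{\kappa'N}]\lqq1+K\sum_{j\gqq1}(k/j)^{\kappa'j}=e^{O(k)}$. The right inequality with $z=k^{\kappa'}$ and \eqref{e:Phi} give $\ln\Phi_k\sim-\kappa k\ln k$.
\end{proof}

\subsubsection{\textnormal{\textbf{Brownian motion and stable processes}}} For Brownian motion, with a boundary which is frozen on each block, \cite[Theorem 12]{EH22} gives a polynomial tail bound. For the LIL boundary itself we obtain the exact logarithmic order.

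\begin{cor}[Exceedance frequency of Brownian motion]\label{cor:bm}
Let $W$ be a standard Brownian motion and $\al,\theta>1$. Let $\oO^W$ be the number of $n\in\NN$ such that $W_t>b(t)$ for some real $t\in I_n$. Then
\[
\lim_{k\ra\infty}\frac{\ln\PP(\oO^W\gqq k)}{k\ln k}=-\frac\theta2\cdot\frac{\al-1}{\al+1}.
\]
\end{cor}

\begin{proof}
The walk $S_m=W_m$ satisfies \eqref{e:threshold}, and $\oO^W\gqq\oO_{\al,\theta}$. This gives the lower bound. Now let $1<\theta'<\theta$. By the reflection principle, outside an event of probability at most $K\exp(-\al^{n_0}/2)$ we have $|W_t-W_m|\lqq\sqrt m$ for all integers $m\gqq\al^{n_0}$ and $|t-m|\lqq1$. For large $k$, every $t\in I_n$ with $n>n_0$ is within distance $1$ of an integer $m\in I_n$, and $b(m-1)-\sqrt m>\sqrt{2\theta'm\ell(m)}$. Hence $\oO^W\lqq n_0+\oO_{\al,\theta'}$ outside that event. We apply Corollary~\ref{cor:walk}, item (2), and let $\theta'\ra\theta$.
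\end{proof}

\begin{exm}
Stable processes attain the universal exponent of Theorem~\ref{thm:main}. Let $Y$ be a symmetric stable L\'evy process of index $a\in(0,2)$, so that $\PP(Y_1>x)\sim cx^{-a}$. For $\theta>1$ put $g(t)=(t\ln^\theta(et))^{1/a}$, and let $\oO$ count the events $B_n=\{Y_t>g(t)\mbox{ for some }t\in I_n\}$. L\'evy's maximal inequality and scaling give $\PP(B_n)=O(n^{-\theta})$, so \eqref{e:main} applies. Conversely, $\oO\gqq k$ as soon as $Y_1>2g(\al^k)$ and $\sup_{1\lqq t\lqq\al^k}|Y_t-Y_1|\lqq g(\al^k)$. These two events are independent. The first has probability of order $\al^{-k}k^{-\theta}$, and the probability of the second tends to $1$ by scaling. Hence
\[
\ln\PP(\oO\gqq k)\sim-k\ln\al\qquad\mbox{for all }a\in(0,2)\mbox{ and }\theta>1.
\]
\end{exm}

\begin{thebibliography}{99}

\bibitem{dA83} de Acosta, A., 1983. A new proof of the Hartman-Wintner law of the iterated logarithm. Ann. Probab. 11, 270--276.

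\bibitem{BC01} Berkes, I., Cs\'aki, E., 2001. A universal result in almost sure central limit theory. Stochastic Process. Appl. 94, 105--134.

\bibitem{DKS01} Dembo, A., Kagan, A., Shepp, L.A., 2001. Remarks on the maximum correlation coefficient. Bernoulli 7, 343--350.

\bibitem{EH22} Estrada, L.F., H\"ogele, M.A., 2022. Moment estimates in the first Borel-Cantelli Lemma with applications to mean deviation frequencies. arXiv:2204.04369.

\bibitem{EHS} Estrada, L.F., H\"ogele, M.A., Steinicke, A., 2023. On the tradeoff between almost sure error tolerance and mean deviation frequency in martingale convergence. arXiv:2310.09055.

\bibitem{Fr73} Freedman, D., 1973. Another note on the Borel-Cantelli lemma and the strong law, with the Poisson approximation as a by-product. Ann. Probab. 1, 910--925.

\bibitem{HW41} Hartman, P., Wintner, A., 1941. On the law of the iterated logarithm. Amer. J. Math. 63, 169--176.

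\bibitem{He98} Heck, M.K., 1998. The principle of large deviations for the almost everywhere central limit theorem. Stochastic Process. Appl. 76, 61--75.

\bibitem{HF92} Hjort, N.L., Fenstad, G., 1992. On the last time and the number of times an estimator is more than $\e$ from its target value. Ann. Statist. 20, 469--489.

\bibitem{Ho63} Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13--30.

\bibitem{HS} H\"ogele, M.A., Steinicke, A., 2023. Deviation frequencies of Brownian path property approximations. Preprint.

\bibitem{KLS82} Klein, A., Landau, L.J., Shucker, D.S., 1982. Decoupling inequalities for stationary Gaussian processes. Ann. Probab. 10, 702--708.

\bibitem{LL76} Lai, T.L., Lan, K.K., 1976. On the last time and the number of boundary crossings related to the strong law of large numbers and the law of the iterated logarithm. Z. Wahrsch. Verw. Gebiete 34, 59--71.

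\bibitem{Le98} Lezaud, P., 1998. Chernoff-type bound for finite Markov chains. Ann. Appl. Probab. 8, 849--867.

\bibitem{LS01} Lifshits, M.A., Stankevich, E.S., 2001. On the large deviation principle for the almost sure CLT. Statist. Probab. Lett. 51, 263--267.

\bibitem{MS97} March, P., Sepp\"al\"ainen, T., 1997. Large deviations from the almost everywhere central limit theorem. J. Theoret. Probab. 10, 935--965.

\bibitem{Ne73} Nelson, E., 1973. The free Markoff field. J. Funct. Anal. 12, 211--227.

\bibitem{OD14} O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University Press.

\bibitem{Ro70} Rosenthal, H.P., 1970. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. Israel J. Math. 8, 273--303.

\bibitem{Sl69} Slivka, J., 1969. On the law of the iterated logarithm. Proc. Nat. Acad. Sci. U.S.A. 63, 289--291.

\bibitem{SS70} Slivka, J., Severo, N.C., 1970. On the strong law of large numbers. Proc. Amer. Math. Soc. 24, 729--734.

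\bibitem{St67} Strassen, V., 1967. Almost sure behavior of sums of independent random variables and martingales. Proc. Fifth Berkeley Symp. Math. Statist. Probab., Vol. II, Part 1, 315--343.

\end{thebibliography}
\end{document}
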